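# Privately Validating a Public Second Moment: Near-Optimal Sample Sizes for Gaussian Covariance Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private regression with a public preconditioner assumes that the public and private covariates have the same second moment. We determine how much data is needed to check this assumption under differential privacy (DP). Given $n_A$ private and $n_B$ public Gaussian samples in dimension $d$, the task is to detect a relative Frobenius discrepancy $\alpha$ between two unknown, unbounded covariance matrices. We prove that $n_B\gtrsim d/\alpha^2$ is necessary, and that the optimal private sample size is then
$$
\frac d{\alpha^2}+\frac{d^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{d}{\alpha^2\varepsilon\sqrt{n_B}}+\frac1{\alpha\varepsilon},
$$
up to one factor of $\log(d/\alpha)$. A polynomial-time pure DP test attains this bound, and the lower bound covers approximate and concentrated DP. The third term shows that public samples reduce the cost of privacy polynomially. With the same precision, the case $n_B=\infty$ settles private covariance identity testing and gives the number of adversarial corruptions that a covariance test can tolerate.

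## 1 Introduction

Under differential privacy [1], second-order information is expensive. Estimating a $d$-dimensional Gaussian covariance to Frobenius error $\alpha$ requires order $d^2/(\alpha\varepsilon)$ private samples [2], and regression methods that perturb the second-moment matrix need about $d^{3/2}/\varepsilon$ [3].

Public data can supply this information. Bie et al. [4] and Ben-David et al. [5] show that about $d$ public samples remove boundedness assumptions from private Gaussian estimation. Cao and Zhang [6] whiten the private design with a public second-moment matrix, which improves both clipping and inversion in private least squares. Their analysis assumes that the two sources share a second moment, and they name mismatch between the sources as the main issue left open. Whether a mismatch is present can only be decided by looking at the private data, so the check must itself be private.

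Earlier work on such tests falls into two groups. Without privacy, Cai and Ma [7] show that $\Theta(d/\alpha^2)$ samples are needed to test a given covariance, and Li and Chen [8] study the two-sample problem. Diakonikolas and Kane [9] show that a constant fraction of outliers raises the cost to $\Omega(d^2)$. With privacy, the sharp Gaussian results concern the *mean*. Following Canonne et al. [10], Narayanan [11] found the private sample complexity of mean testing up to logarithms, using an inefficient test, and gave an efficient test with a polynomially larger sample size. Canonne et al. [12] determined the robust counterpart. For covariances, Sang et al. [13] give an asymptotic analysis of a test based on perturbed eigenvalues. The finite-sample private bounds known to us are generic: one learns the covariance, or repeats a non-private test on $1/\varepsilon$ blocks at a cost of $d/(\alpha^2\varepsilon)$ [14].

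Two difficulties separate our problem from mean testing. First, the reference matrix is unknown and is seen only through public samples, which a test may use with arbitrary sensitivity. A coupling lower bound must therefore keep every public record fixed. Second, the outer products $xx^\top$ are not Gaussian, and their whole law changes under the alternative, so arguments based on translating a sample do not apply.

We resolve both difficulties. Our contributions are the following.

- **The public–private trade-off.** We characterize, up to one logarithm, all pairs $(n_A,n_B)$ for which the check is possible. Over a polynomial range of sample sizes, quadrupling the public sample halves the required private sample.
- **An efficient pure DP test.** Two semidefinite programs have bounded sensitivity on every input and coincide with explicit quadratic statistics on typical inputs. Together they attain the trade-off in all regimes.
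- **Matching lower bounds.** A Wishart coupling moves the private covariance while preserving the public data exactly. A chain of individually undetectable spikes gives the term that remains when the reference is known. The results also determine the limits of robust covariance testing.

Section 2 describes the problem. Section 3 presents the test and the guarantees, and Section 4 discusses limitations. The appendices contain the remaining proofs.

## 2 Problem Setup and Motivation

Throughout, $c$ and $C$ denote positive absolute constants, and $\lesssim$ hides such a constant. The operator norm is $\|\cdot\|$. We regard the symmetric $d\times d$ matrices as a Euclidean space $\mathbb S$ with inner product $\langle U,V\rangle=\operatorname{Tr}(UV)$ and norm $\|\cdot\|_F$. For a vector $z$ in a Euclidean space, $z\otimes z$ is the operator $h\mapsto\langle z,h\rangle z$.

### 2.1 Privacy background

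A test receives a private dataset $\mathbf A$ and a public dataset $\mathbf B$, and rejects with probability $\varphi(\mathbf A,\mathbf B)$. Two private datasets are neighbors if they differ in one row.

**Definition 1.** A test is *$(\varepsilon,\delta)$-DP* if, for every $\mathbf B$ and all neighbors $\mathbf A,\mathbf A'$, the probabilities $p,p'$ of either output satisfy $p\le e^\varepsilon p'+\delta$. It is *$\varepsilon$-DP* if $\delta=0$. It is *$\varepsilon$-stable* if $|\varphi(\mathbf A,\mathbf B)-\varphi(\mathbf A',\mathbf B)|\le\varepsilon$ for all such inputs.

An $\varepsilon$-DP test satisfies $\rho$-zero-concentrated DP (zCDP) with $\rho=\varepsilon^2/2$ [15]. Adding the DP inequalities for the two outputs shows that an $(\varepsilon,\delta)$-DP test is $(\varepsilon+\delta)$-stable. By Pinsker's inequality, a $\rho$-zCDP test is $\sqrt{\rho/2}$-stable. We prove the upper bound under $\varepsilon$-DP and the lower bound under stability, so the results cover all these notions.

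### 2.2 Testing the matched second-moment assumption

The rows of $\mathbf A\in\mathbb R^{n_A\times d}$ and $\mathbf B\in\mathbb R^{n_B\times d}$ are independent samples from $\mathcal N(0,\Sigma_A)$ and $\mathcal N(0,\Sigma_B)$. Both matrices are positive definite and otherwise arbitrary. Put
$$
D=\big\|\Sigma_B^{-1/2}\Sigma_A\Sigma_B^{-1/2}-I\big\|_F,\qquad n_*=\min(n_A,n_B).
$$
The discrepancy $D$ is invariant under a common linear change of coordinates, and $\min(1,D)$ is equivalent to total variation distance [16]. For $0<\alpha\le1/4$, we test
$$
H_0:\ D\le\alpha/100\qquad\text{against}\qquad H_1:\ D\ge\alpha .
$$
We write $n_B=\infty$ when $\Sigma_B$ is known, in which case public samples can be simulated. Unknown means can be removed by taking differences of disjoint pairs of rows. Appending the response to the covariates gives a test of whether two sources follow the same Gaussian linear model.

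### 2.3 The influence of one private record

After public whitening, a natural statistic is the squared distance between the two empirical second moments. Its signal is $\alpha^2$, while the difference of the two matrices has norm about $\alpha+d/\sqrt{n_*}$. A typical private record therefore moves the statistic by about
$$
(\alpha+d/\sqrt{n_*})/n_A .
$$
This quantity decreases as the public sample grows. A worst-case record has much larger influence, even after norm clipping, because it can align with the difference. Our test enforces the typical influence on every input, and the lower bound shows that no test can do substantially better.

## 3 Main Method and Theoretical Guarantees

### 3.1 The testing procedure

The first ingredient is a game in which either player may delete records at price $\lambda$. Let
$$
\mathcal U=\left\{U\in\mathbb R^{n\times n}:\begin{pmatrix}1&u^\top\\u&U\end{pmatrix}\succeq0,\ u=\operatorname{diag}U\right\},\qquad k(U)=n-\operatorname{Tr}U .
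$$
This is the usual relaxation of $\{uu^\top:u\in\{0,1\}^n\}$. For a symmetric $n\times n$ matrix $H$, and with $\circ$ the entrywise product, define
$$
\mathcal G_\lambda(H)=\min_{U\in\mathcal U}\max_{V\in\mathcal U}\ \big\{\langle H,U\circ V\rangle+\lambda k(U)-\lambda k(V)\big\}. \tag{1}
$$

The second ingredient is a packing program. For $z_1,\dots,z_N\in\mathbb S$, define
$$
\mathcal P_\lambda(z)=\min_{w\in[0,1]^N,\ t\in\mathbb R}\left\{t+4\sum_i(1-w_i):\ \sum_iw_i\,(z_i,1)\otimes(z_i,1)\preceq\begin{pmatrix}(4N+\lambda)I&0\\0&t\end{pmatrix}\right\}. \tag{2}
$$
Convex programs have served as Lipschitz extensions in graph privacy [17], and packing constraints are standard in robust estimation [18]. Controlling a test through the row sums and submatrices of a Gram matrix comes from [10–12]. The formulations (1) and (2) appear to be new.

Fix a small constant $c_0$, then a large constant $C_1$, and then a large constant $C_0$. Set
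$$
N=\min\{\lfloor n_*/3\rfloor,\lceil C_0d^2/\alpha^2\rceil\},\qquad \tau=d/\sqrt N,\qquad \ell=\log N,
$$
$$
\mathcal A=\{\alpha/2,\alpha,2\alpha,\dots\}\cap(0,2^{11}\sqrt d\,],\qquad \lambda_a=C_1N\big(a^2+(a+\tau)\ell\big).
$$

**Algorithm 1 (Private validation of a public second moment).**

1. **Whiten.** Let $\hat\Sigma$ be the empirical second moment of the first $N$ public rows. As in [6], multiply all rows by $\hat\Sigma^{-1/2}$, using the pseudoinverse if necessary. Call the next $2N$ transformed public rows $y_1,\dots,y_{2N}$.
2. **Pair.** Form $J=\lfloor n_A/(2N)\rfloor$ disjoint blocks of $2N$ private rows, and carry out Steps 3–5 on each. For a transformed block $x_1,\dots,x_{2N}$, put $z_i=x_ix_i^\top-y_iy_i^\top$. All blocks use the same public rows.
3. **Compute a statistic at each scale.** Let $H$ be the $2N\times2N$ matrix with $H_{i,N+j}=H_{N+j,i}=\frac12\langle z_i,z_{N+j}\rangle$ for $i,j\le N$ and zeros elsewhere. Draw independent uniform signs $\sigma_1,\dots,\sigma_N$. For $a\in\mathcal A$, put
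$$
Y_a=\frac1{N^2a^2}\begin{cases}\mathcal G_{\lambda_a}(H),&a+\tau>c_0,\\[2pt] \lambda_a\big[\mathcal P_{\lambda_a}(z_1,\dots,z_N)-\mathcal P_{\lambda_a}(\sigma_1z_1,\dots,\sigma_Nz_N)\big],&a+\tau\le c_0.\end{cases}
$$
4. **Check for gross mismatch.** Put
$$
Y_\infty=\frac1N\min\Big\{\sum_{i\le N}(1-w_i):\ w\in[0,1]^N,\ \sum_{i\le N}w_ix_ix_i^\top\preceq4NI\Big\}.
$$
5. **Score the block.** Let $f$ be $5\max_{a\in\mathcal A\cup\{\infty\}}Y_a-\frac12$, clipped to $[0,1]$.
6. **Output.** Let $\bar f$ be the average block score. Reject with probability $\frac1{10}+\frac45\bar f$.

### 3.2 Properties of the two programs

Each program has bounded sensitivity on all inputs and an explicit value on regular inputs.

**Lemma 1 (Deletion game).** If $H$ and $H'$ differ only in row and column $i$, then $|\mathcal G_\lambda(H)-\mathcal G_\lambda(H')|\le2\lambda$. If $2\|H\mathbf 1\|_\infty+\|H\|\le\lambda$, then $\mathcal G_\lambda(H)=\mathbf 1^\top H\mathbf 1$.

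**Lemma 2 (Packing program).** Changing one $z_i$ changes $\mathcal P_\lambda$ by at most $4$. Let $S=\sum_iz_i$ and $M=\sum_iz_i\otimes z_i$. Suppose that $M\prec(4N+\lambda)I$, and that $R=((4N+\lambda)I-M)^{-1}$ satisfies $|\langle z_i,RS\rangle|\le1$ for all $i$. Then
$$
\mathcal P_\lambda(z)=N+\langle S,RS\rangle .
$$

Condition on $\hat\Sigma$, and let $\tilde\Sigma_A,\tilde\Sigma_B$ be the transformed population matrices. Write
$$
\Delta=\tilde\Sigma_A-\tilde\Sigma_B,\qquad s=\|\Delta\|_F .
$$

**Lemma 3 (Accuracy at every scale).** Suppose that $N\ge C_0d/\alpha^2$, that $\|\tilde\Sigma_A\|\le2^{11}$, and that
$$
\|\tilde\Sigma_B-I\|\le20\sqrt{d/N}\le1/2. \tag{3}
$$
For any fixed block, with probability at least $0.95$, every $a\in\mathcal A$ with $2a\ge s$ satisfies
$$
\frac{s^2}{2a^2}-\frac1{20}\le Y_a\le\frac{3s^2}{a^2}+\frac1{20}.
$$

### 3.3 Sensitivity and privacy

**Proposition 1.** On arbitrary inputs, Algorithm 1 is $\varepsilon'$-DP with $\varepsilon'\lesssim\ell(\alpha+\tau)/(n_A\alpha^2)$.

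*Proof.* Fix the public data and the signs. One private row affects at most one $z_i$ in one block. By Lemmas 1 and 2, and since $a\ge\alpha/2$, it changes $Y_a$ by at most
$$
\frac{8\lambda_a}{N^2a^2}\lesssim\frac{\ell(\alpha+\tau)}{N\alpha^2}.
$$
It changes $Y_\infty$ by at most $1/N$, because its weight can be set to zero. Taking a maximum and clipping do not increase sensitivity, and $JN\ge n_A/4$. Hence $\bar f$ has sensitivity $L\lesssim\ell(\alpha+\tau)/(n_A\alpha^2)$. Each output has probability at least $1/10$, so its probability changes by a factor of at most $1+8L\le e^{8L}$. Averaging over the signs preserves this bound. ∎

### 3.4 Main guarantee

**Theorem 1 (Efficient private validation).** Let $0<\alpha\le1/4$ and $0<\varepsilon\le1$. Suppose that
$$
n_*\ge\frac{Cd}{\alpha^2},\qquad n_A\varepsilon\ge C\log\frac d\alpha\cdot\left(\frac1\alpha+\frac d{\alpha^2\sqrt{n_*}}\right). \tag{4}
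$$
Then Algorithm 1 has the following properties.

1. **Privacy.** It is $\varepsilon$-DP.
2. **Accuracy.** For all positive definite $\Sigma_A,\Sigma_B$ satisfying $H_0$ or $H_1$, it errs with probability at most $1/5$.
3. **Efficiency.** It runs in polynomial time.

### 3.5 Matching lower bound and comparison

**Theorem 2 (Lower bound).** Let $0<\alpha\le1/4$. Suppose an $\varepsilon$-stable test errs with probability at most $1/3$ whenever $D=0$ or $D\ge\alpha$. Then
$$
n_*\ge\frac d{100\alpha^2},\qquad n_A\varepsilon\ge c\left(\frac1\alpha+\frac d{\alpha^2\sqrt{n_*}}\right). \tag{5}
$$
This includes $n_B=\infty$, and there is no restriction on computation.

Since $n_*^{-1/2}\asymp n_A^{-1/2}+n_B^{-1/2}$, solving (4) and (5) for $n_A$ gives the sample complexity.

**Corollary 1.** If $n_B\ge Cd/\alpha^2$, the optimal private sample size is, up to a factor $O(\log(d/\alpha))$,
$$
\frac d{\alpha^2}+\frac{d^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac d{\alpha^2\varepsilon\sqrt{n_B}}+\frac1{\alpha\varepsilon}.
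$$
This holds under $\varepsilon$-DP, under $(\varepsilon,\delta)$-DP for $\delta\le\varepsilon$, and under $\varepsilon^2$-zCDP.

For constant $\alpha$, and omitting logarithms, the bounds compare as follows.

| Method | Public information | Private samples |
|---|---|---|
| Estimate the covariance privately | $\Sigma_B$ known | $d^2/\varepsilon$ |
| Repeat a non-private test [7, 14] | $\Sigma_B$ known | $d/\varepsilon$ |
| Algorithm 1 (optimal) | $n_B\asymp d$ | $d+\sqrt d/\varepsilon$ |
| Algorithm 1 (optimal) | $\Sigma_B$ known | $d+(d/\varepsilon)^{2/3}+1/\varepsilon$ |

**Remark 1 (The value of public samples).** Without privacy, increasing $n_B$ beyond order $d/\alpha^2$ does not reduce the order of $n_A$. With strong privacy, the gain continues until $n_B$ is about $\min(n_A,d^2/\alpha^2)$. Privacy itself is free, up to the logarithm, when $\varepsilon\gtrsim\alpha/\sqrt d$.

**Remark 2 (Cost relative to regression).** For $\rho\le1$, the regression guarantee in [6] assumes $n_B\gtrsim d$ and $n_A\gtrsim d^{3/2}/\sqrt\rho$. At those sample sizes, Theorem 1 checks the matching assumption at constant $\alpha$ using an $O(\log^2(2d)/d^2)$ fraction of the zCDP budget.

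The same theorems apply when an adversary inspects the sample and replaces some of its rows.

**Corollary 2 (Robust covariance testing).** Let $\Sigma_B$ be known, let $n\ge Cd/\alpha^2$, and suppose up to $\eta n$ of the $n$ samples are replaced adversarially. Put $\eta_*=\min(\alpha,\alpha^2\sqrt n/d)$. A polynomial-time test has error at most $1/3$ if $\eta\le c\eta_*/\log(d/\alpha)$. No test does if $\eta\ge C\eta_*$.

For $\eta\le c\alpha/\log(d/\alpha)$, the robust sample complexity is therefore $d/\alpha^2+d^2\eta^2/\alpha^4$ up to logarithms. This interpolates between the rate in [7] and the quadratic lower bound in [9], which was proved against a weaker adversary.

## 4 Conclusion and Future Work

The assumption behind public preconditioning can be checked privately at a much lower cost than estimating the private covariance. We have characterized that cost in terms of the dimension, the accuracy, the privacy level and both sample sizes, and attained it in polynomial time.

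One factor of $\log(d/\alpha)$ separates (4) from (5), and we do not know whether it can be removed. The accuracy guarantee assumes Gaussian data, although privacy holds for all inputs. The test also certifies more than preconditioning strictly needs, since a preconditioner can remain useful when $D$ is large. Tolerant testing at such distances is a natural next question. We have not optimized the constants or evaluated the procedure empirically.

## Appendix A: Technical tools

We use the following published results.

**(T1) Gaussian singular values** [19, Corollary 5.35]. For $n\ge d$, the singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

**(T2) Gaussian polynomials** [20, 21]. If $p$ has degree at most two, then $\|p\|_{L^q}\le(q-1)\|p\|_{L^2}$ for $q\ge2$. If $p\ne0$ has degree at most four, then $\mathbb P(|p|\le t\,\mathbb E|p|)\le Ct^{1/4}$.

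**(T3) Rudelson's inequality** [19, Theorem 5.48]. Let $v_1,\dots,v_N\in\mathbb R^r$ be independent with common second moment $\mathcal C$. Put $\beta^2=C\log(2\min(N,r))\,\mathbb E\max_i\|v_i\|^2/N$. Then
$$
\mathbb E\Big\|\frac1N\sum_iv_i\otimes v_i-\mathcal C\Big\|\le\max(\|\mathcal C\|^{1/2}\beta,\beta^2).
$$
In particular, the matrix $V$ with rows $v_i$ satisfies $\mathbb E\|V\|^2\lesssim N\|\mathcal C\|+N\beta^2$.

**(T4) Total variation** [16]. We have $\mathrm{TV}(\mathcal N(0,\Sigma_A),\mathcal N(0,\Sigma_B))\le\frac32D$.

**(T5) Marton's inequality** [22]. Let $P$ be a product measure on $n$ coordinates, and let $\varphi$ change by at most $\varepsilon$ when one coordinate changes. Then, for every $Q$,
$$
|\mathbb E_Q\varphi-\mathbb E_P\varphi|\le\varepsilon\sqrt{n\,\mathrm{KL}(Q\|P)/2}.
$$

## Appendix B: Proofs for Lemmas

### B.1 Proof of Lemma 1

For $U\in\mathcal U$, the $2\times2$ minors give $u\in[0,1]^n$. Let $U^0$ be $U$ with row and column $i$ set to zero. Then $U^0\in\mathcal U$ and $k(U^0)\le k(U)+1$.

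Let $U$ be optimal for $H$. For every $V\in\mathcal U$, the matrix $U^0\circ V=U\circ V^0$ vanishes on row and column $i$. Therefore
$$
\langle H',U^0\circ V\rangle+\lambda k(U^0)-\lambda k(V)\le\langle H,U\circ V^0\rangle+\lambda k(U)-\lambda k(V^0)+2\lambda\le\mathcal G_\lambda(H)+2\lambda .
$$
Exchanging $H$ and $H'$ proves the sensitivity bound.

For the second claim, put $t=\mathbf 1-u$ and $E=U-u\mathbf 1^\top-\mathbf 1u^\top+\mathbf 1\mathbf 1^\top$. Then $E\succeq tt^\top\succeq0$ and $\operatorname{Tr}E=\|t\|_1=k(U)$. Since $U=\mathbf 1\mathbf 1^\top-t\mathbf 1^\top-\mathbf 1t^\top+E$,
$$
|\langle H,U\rangle-\mathbf 1^\top H\mathbf 1|\le(2\|H\mathbf 1\|_\infty+\|H\|)\,k(U)\le\lambda k(U).
$$
Thus $U=V=\mathbf 1\mathbf 1^\top$ is a saddle point. ∎

### B.2 Proof of Lemma 2

Setting $w_i=0$ preserves feasibility, removes all dependence on $z_i$, and costs at most $4$. This proves the sensitivity bound.

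By the Schur complement, $w=\mathbf 1$ and $t=N+\langle S,RS\rangle$ are feasible. Conversely, let $(w,t)$ be feasible, and evaluate the constraint at $(v,1)$ with $v=RS$. Since $(1+\langle z_i,v\rangle)^2\le4$,
$$
\begin{aligned}
t+4\sum_i(1-w_i)&\ge\sum_i(1+\langle z_i,v\rangle)^2-(4N+\lambda)\|v\|_F^2\\
&=N+2\langle S,v\rangle-\langle v,R^{-1}v\rangle=N+\langle S,RS\rangle .
\end{aligned}
$$
∎

### B.3 Proof of Lemma 3

In this proof, implicit constants do not depend on $c_0,C_1,C_0$. We say that an event holds *typically* if it has probability at least $0.999$. Fewer than fifty such events are used.

**Basic estimates.** Write $z_i=\Delta+\xi_i$, so that $\mathbb E\xi_i=0$. For fixed $h\in\mathbb S$,
$$
\mathbb E\langle\xi_i,h\rangle^2=2\operatorname{Tr}\big((h\tilde\Sigma_A)^2\big)+2\operatorname{Tr}\big((h\tilde\Sigma_B)^2\big)\lesssim\|h\|_F^2. \tag{6}
$$
By (T2),
$$
\mathbb E\langle\xi_i,h\rangle^4\lesssim\|h\|_F^4,\qquad \mathbb P\big(|\langle\xi_i,h\rangle|>C\ell\|h\|_F\big)\le N^{-3}. \tag{7}
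$$
The bound $\|z_i\|_F\le\|x_i\|^2+\|y_i\|^2$ and chi-square tails give
$$
\mathbb E\|z_i\|_F^4\lesssim d^4,\qquad \mathbb E\max_i\|z_i\|_F^2\lesssim(d+\ell)^2, \tag{8}
$$
and the same bounds hold for $\xi_i$. Put
$$
S=\sum_{i\le N}z_i,\qquad S'=\sum_{i\le N}z_{N+i},\qquad S^\sigma=\sum_{i\le N}\sigma_iz_i .
$$
Each has expected squared norm at most $N^2s^2+CNd^2$. Hence, typically,
$$
\|S\|_F,\ \|S'\|_F,\ \|S^\sigma\|_F\lesssim N(s+\tau),\qquad\max_i\|z_i\|_F\lesssim d+\ell. \tag{9}
$$
From now on, we consider only scales with $2a\ge s$.

**Case 1: scales with $a+\tau>c_0$.** We verify the hypothesis of Lemma 1 using the matrix $G_{ij}=\langle z_i,z_{N+j}\rangle$. Its $i$th row sum is $\langle\Delta,S'\rangle+\langle\xi_i,S'\rangle$. By (6), (7) and (9), all row sums are typically at most $CN(s^2+(s+\tau)\ell)$ in absolute value. The same holds for column sums.

Let $\Xi$ and $\Xi'$ have rows $\xi_i$ and $\xi_{N+i}$, for $i\le N$. By (6),
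$$
\mathbb E\|G-\Xi\Xi'^\top\|_F^2\lesssim N^2(s^2+s^4).
$$
By (T3) and (8), $\mathbb E\|\Xi'\|^2\lesssim N+(d+\ell)^2\ell$.

Given $\Xi$, each variable $\|\Xi'\xi_i\|^2/\|\xi_i\|_F^2$ has mean and variance $O(N)$, by (7). The maximum of these $N$ variables therefore has mean $O(N)$, and
$$
\mathbb E\max_i\|\Xi'\xi_i\|^2\lesssim N(d+\ell)^2 .
$$
Given $\Xi'$, the rows $\Xi'\xi_i$ of $\Xi\Xi'^\top$ are independent, with second moment of norm $O(\|\Xi'\|^2)$. A second application of (T3), together with $\ell^3\lesssim N$, yields
$$
\mathbb E\|\Xi\Xi'^\top\|^2\lesssim N^2+N(d+\ell)^2\ell\lesssim N^2(1+\tau^2\ell).
$$
Thus, typically,
$$
2\|H\mathbf 1\|_\infty+\|H\|\lesssim N\big(1+s^2+(s+\tau)\ell\big).
$$
Since $s\le2a$ and $1\le(a+\tau)/c_0$, the left side is at most $\lambda_a$ when $C_1$ is large. Lemma 1 then gives $Y_a=\langle S,S'\rangle/(N^2a^2)$ at all these scales.

The variable $\langle S,S'\rangle$ has mean $N^2s^2$. By (6) and $\dim\mathbb S\le d^2$, its variance is $O(N^3s^2+N^2d^2)$. Consequently, typically,
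$$
\Big|Y_a-\frac{s^2}{a^2}\Big|\le\frac{C(s/\sqrt N+d/N)}{a^2}\le\frac1{20}
$$
at all these scales, provided $C_0$ is large.

**Case 2: scales with $a+\tau\le c_0$.** If such a scale exists, then $\tau\le c_0$ and $s\le2c_0$. Both transformed covariances are within $O(s+\tau)$ of $I$, so they are at least $I/2$.

*The programs have their explicit values.* By (6),
$$
\|\mathbb E\,z_i\otimes z_i-4I\|\lesssim s+\tau .
$$
In (T3) we have $\beta^2\lesssim(d+\ell)^2\log(2d)/N\lesssim(d^2\ell+d\ell^2)/N$, so $\max(\beta,\beta^2)\lesssim\tau\ell$. The operator $M=\sum_{i\le N}z_i\otimes z_i$ also satisfies
$$
\mathbb E\|M\|_F^2=\sum_{i,j}\mathbb E\langle z_i,z_j\rangle^2\lesssim Nd^4+N^2d^2\lesssim N^2d^2 .
$$
Write $\lambda=\lambda_a$ and $R=((4N+\lambda)I-M)^{-1}$. For $C_1$ large, we typically have, at all these scales,
$$
\|M-4NI\|\le\frac\lambda2,\qquad \frac2{3\lambda}I\preceq R\preceq\frac2\lambda I,\qquad\|M\|_F\lesssim Nd. \tag{10}
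$$

Let $R_{-i}$ and $S_{-i}$ be formed without $z_i$. On (10), $0\prec R_{-i}\preceq R$. The Sherman–Morrison formula gives
$$
\langle z_i,RS\rangle=\frac{\langle z_i,R_{-i}S_{-i}\rangle+q_i}{1-q_i},\qquad q_i=\langle z_i,R_{-i}z_i\rangle .
$$
By (9), $q_i\le C(d+\ell)^2/\lambda\le1/4$. The vector $R_{-i}S_{-i}$ is independent of $z_i$, where we set it to zero if $R_{-i}$ is undefined. Apply (7) and take a union bound over $i$ and the $O(\ell)$ scales. With (9), this typically gives
$$
|\langle z_i,R_{-i}S_{-i}\rangle|\le C\ell N(s+\tau)/\lambda\le1/2 .
$$
Hence Lemma 2 applies. The same argument applies to $\zeta_i=\sigma_iz_i$, which have the same $M$ and $R$. Therefore
$$
Y_a=\frac\lambda{N^2a^2}\big(\langle S,RS\rangle-\langle S^\sigma,RS^\sigma\rangle\big). \tag{11}
$$

*The signal appears as a bias in the signs.* We handle the dependence between $R$ and $S$ by conditioning on $\zeta=(\zeta_i)$, which determines $R$. Put $\Omega=\tilde\Sigma_B^{-1}-\tilde\Sigma_A^{-1}$, so that $\|\Omega\|_F\le4s$. Exchanging $x_i$ and $y_i$ negates $z_i$, and the likelihood ratio between the two orders is $\exp(\langle\Omega,z_i\rangle/2)$. Given $\zeta$, the signs $\sigma_i$ are therefore independent, with means
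$$
b_i=\tanh(\langle\Omega,\zeta_i\rangle/4).
$$
We have $\mathbb E\,b_i\zeta_i=\mathbb Ez_i=\Delta$. Also, (7), (8) and Cauchy–Schwarz give $\mathbb E\,b_i^2\|\zeta_i\|_F^2\lesssim s^2d^2$. Thus, typically,
$$
\Big\|\sum_ib_i\zeta_i-N\Delta\Big\|_F^2+\sum_ib_i^2\|\zeta_i\|_F^2\le C\tau^2N^2s^2\le\frac{N^2s^2}{100}, \tag{12}
$$
where the last step fixes $c_0$.

Let $Q_{ij}=\langle\zeta_i,R\zeta_j\rangle$, so that $\langle S,RS\rangle=\sigma^\top Q\sigma$. On (10), $Q$ is positive semidefinite and at most $2/\lambda$ times the Gram matrix of the $\zeta_i$. Hence $\|Q\|_F\lesssim Nd/\lambda$. The events (10) and (12) depend only on $\zeta$, and on them
$$
\mathbb E[\sigma^\top Q\sigma\mid\zeta]-\operatorname{Tr}Q=b^\top Qb-\sum_ib_i^2Q_{ii}\in\Big[\frac{N^2s^2}{2\lambda},\frac{3N^2s^2}\lambda\Big]. \tag{13}
$$
Indeed, in units of $N^2s^2/\lambda$, the first term lies in $[0.54,2.42]$ and the subtracted sum is at most $0.02$.

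*The fluctuations are small.* Put $\gamma_a=d/(Na^2)\le4/C_0$. Expanding in the independent centered variables $\sigma_i-b_i$ gives
$$
\operatorname{Var}(\sigma^\top Q\sigma\mid\zeta)\lesssim\|Q\|_F^2+\|Qb\|^2\le\|Q\|_F^2+\|Q\|_F\,b^\top Qb\lesssim\gamma_a\Big(\frac{N^2a^2}\lambda\Big)^2 .
$$
If instead we condition on $z$, the signs are uniform. On (10), the variable $\langle S^\sigma,RS^\sigma\rangle$ then has conditional mean $\operatorname{Tr}Q$ and variance at most $2\|Q\|_F^2$. Neither quantity depends on the signs.

By Chebyshev's inequality, each quadratic form deviates from its conditional mean by more than $N^2a^2/(40\lambda)$ with probability $O(\gamma_a)$. The scales are dyadic, so $\sum_a\gamma_a\lesssim1/C_0$. For large $C_0$, typically no such deviation occurs at any scale. Equations (11) and (13) complete the proof. ∎

## Appendix C: The Main Proofs

### C.1 Proof of Theorem 1

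**(1) Privacy.** The choice of $N$ gives $N\ge C_0d/\alpha^2$, $\ell\lesssim\log(d/\alpha)$ and $\tau\lesssim\alpha+d/\sqrt{n_*}$. Proposition 1 and (4) imply $\varepsilon$-DP.

**(2) Accuracy.** By (T1) with $t=4$, condition (3) holds with probability at least $0.99$. On this event, $D/2\le s\le3D/2$. Fix a block.

Under $H_0$, we have $\|\tilde\Sigma_A\|\le2$ and $s\le0.03a$ for all $a\in\mathcal A$. By (T1), $Y_\infty=0$ with probability at least $0.99$. By Lemma 3, all other $Y_a$ are at most $0.06$ with probability at least $0.95$. On these events, $f=0$.

Under $H_1$, suppose first that $\|\tilde\Sigma_A\|\le2^{11}$. Then $\alpha/2\le s\le2^{11}\sqrt d$, so some $a\in\mathcal A$ satisfies $a\le s\le2a$. With probability at least $0.95$, Lemma 3 gives $Y_a\ge0.45$ and hence $f=1$.

Otherwise, let $v$ be a top unit eigenvector of $\tilde\Sigma_A$. Each $\langle x_i,v\rangle^2$ is at least $8$ with probability at least $0.95$. With probability at least $0.99$, this holds for at least $0.9N$ of the first $N$ rows. Feasible weights in Step 4 put total mass at most $N/2$ on those rows. Thus $Y_\infty\ge0.4$ and $f=1$.

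It follows that $\mathbb E\bar f\le0.1$ under $H_0$ and $\mathbb E\bar f\ge0.9$ under $H_1$. This uses no independence between blocks. Both error probabilities are at most $0.18$.

**(3) Efficiency.** The packing programs are semidefinite programs, and in (2) we may restrict $t$ to $[0,4N]$. Program (1) minimizes, over a bounded spectrahedron, a convex function whose values and subgradients are given by a semidefinite program. The ellipsoid method computes these values to any prescribed additive accuracy in polynomial time. Compute each $Y_a$ with error below both $0.01$ and its sensitivity bound. This at most triples the sensitivity bound and preserves the margins above. ∎

### C.2 Proof of Theorem 2

We use the coupling principle for private tests [23]. If two experiments can be coupled with the same public data, their rejection probabilities differ by at most $\varepsilon$ times the expected number of differing private rows.

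**Step 1: one spike.** The following calculation is standard for spiked covariance models [24]. Let $\Sigma\succeq I$ and $0<\theta\le1/2$, and let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Put
$$
P=\mathcal N(0,\Sigma)^{\otimes n},\qquad P'=\mathbb E_u\,\mathcal N(0,\Sigma+\theta uu^\top)^{\otimes n}.
$$
For an independent copy $u'$, let $\omega=u^\top\Sigma^{-1}u'$. Then $|\omega|\le1$, and $\omega$ is sub-Gaussian with variance proxy $1/d$. When $2n\theta^2<d$, Gaussian integration gives
$$
1+\chi^2(P'\|P)=\mathbb E(1-\theta^2\omega^2)^{-n/2}\le\mathbb Ee^{n\theta^2\omega^2}\le(1-2n\theta^2/d)^{-1/2}. \tag{14}
$$
Take $\Sigma=I$ and $\theta=2\alpha$. Adding this spike to either source, while keeping the other at $I$, gives $D\ge\alpha$. If that source has fewer than $d/(100\alpha^2)$ samples, (14) bounds the total variation distance from the null by $0.11$. Hence $n_*\ge d/(100\alpha^2)$.

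**Step 2: the term $1/\alpha$.** Take $\Sigma_B=I$, and compare $\Sigma_A=I$ with $\Sigma_A=I+\alpha e_1e_1^\top$. Couple the private rows separately. By (T4), $1/3\le\frac32\varepsilon n_A\alpha$.

**Step 3: the term $d/(\alpha^2\sqrt{n_A})$.** Keep $\Sigma_B=I$ and average $\varphi$ over the public data. Let
$$
\theta=\tfrac12\min(1,\sqrt{d/n_A}),\qquad k=\lceil\alpha^2/\theta^2\rceil .
$$
By Step 1, $k\lesssim n_A\alpha^2/d$. With independent spikes $u_r$, put
$$
\Sigma_t=I+\theta\sum_{r\le t}u_ru_r^\top .
$$
Every realization satisfies
$$
\|\Sigma_k-I\|_F^2=\theta^2\sum_{r,r'}\langle u_r,u_{r'}\rangle^2\ge k\theta^2\ge\alpha^2 .
$$
Given $\Sigma_t$, the sample drawn with covariance $\Sigma_t$ has a product law. By (14), the mixture obtained by adding the next spike has KL divergence at most $1$ from that law. By (T5), each spike changes the average rejection probability by at most $\varepsilon\sqrt{n_A}$. Summing over the chain gives
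$$
\tfrac13\le k\varepsilon\sqrt{n_A}\lesssim\varepsilon n_A^{3/2}\alpha^2/d .
$$
This completes the proof when $n_B=\infty$.

**Step 4: the term $d/(\alpha^2\sqrt{n_B})$.** Give the test additional public rows, which it ignores, so that it has $m=1000n_B$ of them. Put $\nu=m+d$. By Step 1,
$$
\nu\asymp n_B,\qquad \nu\ge10d/\alpha^2\ge160d .
$$

*Two priors.* Let $\mathcal W(\nu,\Psi)$ denote the Wishart law of a sum of $\nu$ independent outer products of $\mathcal N(0,\Psi)$ vectors. In both experiments, draw $K\sim\mathcal W(d,I)$ and set $\Sigma_B=K^{-1}$. By conjugacy,
$$
K\mid\mathbf B\sim\mathcal W(\nu,\Psi),\qquad\Psi=(I+\mathbf B^\top\mathbf B)^{-1}.
$$
Under the null, set $\Sigma_A=\Sigma_B$.

Under the alternative, we use matrix-beta thinning [25]. Fix an integer $1\le j\le\nu/4$. Let $Z$ be an independent standard Gaussian $d\times\nu$ matrix, and put $W=ZZ^\top$ and $O=W^{-1/2}Z$. Write $Z=(Z_1,Z_2)$ and $O=(O_1,O_2)$, where the second blocks have $j$ columns. Set
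$$
V=\frac\nu{\nu-j}O_1O_1^\top,\qquad\Sigma_A^{-1}=K^{1/2}VK^{1/2}.
$$
The matrix $O$ is uniform among matrices with orthonormal rows. Given $\mathbf B$, the columns of $K^{1/2}O$ are therefore independent $\mathcal N(0,\Psi)$ vectors, and
$$
\Sigma_A^{-1}\mid\mathbf B\sim\frac\nu{\nu-j}\mathcal W(\nu-j,\Psi). \tag{15}
$$

*Separation.* Since $0\prec V\preceq\frac43I$ and $O_1O_1^\top+O_2O_2^\top=I$,
$$
D=\|V^{-1}-I\|_F\ge\frac34\|V-I\|_F\ge\frac3{4\|W\|}\Big\|Z_2Z_2^\top-\frac j\nu W\Big\|_F .
$$
The square of the last Frobenius norm is a Gaussian polynomial of degree four with mean $d(d+1)j(1-j/\nu)$. By (T1) and (T2), there is an absolute constant $c_*\in(0,1]$ such that
$$
D^2\ge c_*jd^2/\nu^2
$$
with probability at least $0.98$.

Choose $j=\lceil\alpha^2\nu^2/(c_*d^2)\rceil$. Then $j\asymp\alpha^2\nu^2/d^2$ and $jd\ge\nu$. If $j>\nu/4$, then $n_B\gtrsim d^2/\alpha^2$, and Step 2 already gives the desired bound. Otherwise the construction applies, and the rejection probabilities under the two priors differ by at least $0.98\cdot\frac23-\frac13>0.3$.

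*A coupling that fixes the public data.* The public data have the same law in both experiments, so we take them equal. Use the Bartlett decomposition to write
$$
TT^\top\sim\mathcal W(\nu,I),\qquad T'T'^\top\sim\mathcal W(\nu-j,I),
$$
with $T,T'$ lower triangular and independent of $\mathbf B$. Give them the same standard Gaussian entries below the diagonal. On the diagonal, take $T_{ii}'^2\sim\chi^2_{\nu-j-i+1}$ and $T_{ii}^2=T_{ii}'^2+X_i$, with independent $X_i\sim\chi_j^2$.

Put $L=T/\sqrt\nu$ and $L'=T'/\sqrt{\nu-j}$. By (15), we may take the private precision matrices in the two experiments to be
$$
\nu\Psi^{1/2}LL^\top\Psi^{1/2}\qquad\text{and}\qquad\nu\Psi^{1/2}L'L'^\top\Psi^{1/2}.
$$

The entries below the diagonal contribute $O(d^2j^2/\nu^3)$ to $\mathbb E\|L-L'\|_F^2$. For a diagonal entry, put $r=L_{ii}'^2$. Then
$$
L_{ii}^2-r=\frac{(X_i-j)+j(1-r)}\nu,\qquad\mathbb Er\le1,\qquad\mathbb Er^{-1}=\frac{\nu-j}{\nu-j-i-1}\le1+\frac{Cd}\nu .
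$$
Consequently,
$$
\mathbb E(L_{ii}-L'_{ii})^2\le\mathbb E\frac{(L_{ii}^2-r)^2}r=\frac{2j\,\mathbb Er^{-1}+j^2\,\mathbb E(r^{-1}-2+r)}{\nu^2}\lesssim\frac j{\nu^2}+\frac{dj^2}{\nu^3}.
$$
Summing and using $jd\ge\nu$ gives
$$
\mathbb E\|L-L'\|_F^2\lesssim\frac{d^2j^2}{\nu^3}\lesssim\frac{\alpha^4\nu}{d^2}. \tag{16}
$$

Let $E=L^{-1}(L'-L)$. By (T4) and linear invariance, the two laws of a private row have total variation distance at most
$$
\min\big\{1,\tfrac32\|(I+E)(I+E)^\top-I\|_F\big\}\le5\|E\|_F .
$$
By (T1), $\|L^{-1}\|\le2$ with probability at least $0.99$. Couple the private rows separately, given the two precision matrices. Stability and (16) yield
$$
0.3\le0.01+10\,\varepsilon n_A\,\mathbb E\|L-L'\|_F\le0.01+C\varepsilon n_A\frac{\alpha^2\sqrt{n_B}}d .
$$
Together, Steps 1–4 prove (5). ∎

### C.3 Proof of Corollary 2

For the upper bound, let $k=\max(1,\lfloor\eta n\rfloor)$. Apply Theorem 1 with simulated public data and $\varepsilon=1/(10k)$. Then $n\varepsilon\ge\min(n,1/\eta)/10$. Since $1/\eta_*\lesssim\sqrt n$ and $\log(d/\alpha)\le\log n$, condition (4) holds for suitable constants. Replacing $k$ rows changes the rejection probability by at most $1/10$, so the error is below $1/3$.

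For the lower bound, suppose $\varphi$ tolerates $k=\lfloor\eta n\rfloor$ replacements with $\eta\ge C\eta_*$. We have $k\ge1$, because $\eta_*\gtrsim n^{-1/2}$. With $d_H$ the number of differing rows, define
$$
\psi(\mathbf A)=\sup_{\mathbf A'}\big\{\varphi(\mathbf A')-d_H(\mathbf A,\mathbf A')/k\big\}.
$$
This function is $(1/k)$-stable and satisfies
$$
\varphi(\mathbf A)\le\psi(\mathbf A)\le\sup_{d_H(\mathbf A,\mathbf A')\le k}\varphi(\mathbf A').
$$
It therefore defines a test with both errors at most $1/3$. Theorem 2 gives $k\lesssim n\eta_*$, a contradiction when $C$ is large. ∎

## References

1. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
2. V. S. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.
3. G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. C. Perdomo, A. Smith. Insufficient statistics perturbation: stable estimators for private least squares. COLT, 2024.
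4. A. Bie, G. Kamath, V. Singhal. Private estimation with public data. NeurIPS, 2022.
5. S. Ben-David, A. Bie, C. L. Canonne, G. Kamath, V. Singhal. Private distribution learning with public data: the view from sample compression. NeurIPS, 2023.
6. Z. Cao, H. Zhang. Enhancing differentially private linear regression via public second-moment. arXiv:2508.18037.
7. T. T. Cai, Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. Bernoulli, 2013.
8. J. Li, S. X. Chen. Two sample tests for high-dimensional covariance matrices. Annals of Statistics, 2012.
9. I. Diakonikolas, D. M. Kane. The sample complexity of robust covariance testing. COLT, 2021.
10. C. L. Canonne, G. Kamath, A. McMillan, J. Ullman, L. Zakynthinou. Private identity testing for high-dimensional distributions. NeurIPS, 2020.
11. S. Narayanan. Private high-dimensional hypothesis testing. COLT, 2022.
12. C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. FOCS, 2023.
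13. S. Sang, Y. Zeng, X. Zhu, S. Zheng. Testing for large-dimensional covariance matrix under differential privacy. arXiv preprint, 2025.
14. B. Cai, C. Daskalakis, G. Kamath. Priv'IT: private and sample efficient identity testing. ICML, 2017.
15. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
16. L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
17. S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC, 2013.
18. Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA, 2019.
19. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
20. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
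21. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters, 2001.
22. K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, 1986.
23. J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS, 2018.
24. Q. Berthet, P. Rigollet. Optimal detection of sparse principal components in high dimension. Annals of Statistics, 2013.
25. H. Uhlig. On singular Wishart and singular multivariate beta distributions. Annals of Statistics, 1994.
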